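# Randomized Kronecker tensor decomposition: a sharp error bound independent of the order and of spectral gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized Kronecker tensor decomposition (KTD) of Ahmadi-Asl, Rezaeian, de Almeida and Liu applies a truncated randomized SVD at every node of the TTr1SVD tree. Their error bound contains inverse spectral gaps and grows at least like $4^{n-1}$ with the level $n$. We show that the same algorithm is quasi-optimal with a constant that depends on the ranks alone. If each node keeps $R$ singular vectors, the expected squared Frobenius error is at most $(R+1)/(R+1-r)$ times that of the best KTD with $r\le R$ terms. This holds for every tensor, every number of Kronecker factors, every number of power iterations and every oversampling parameter $P\ge2$. The constant cannot be lowered. With larger sketches, it also holds with high probability for Rademacher and sparse sign matrices. The proof rests on a new inequality for Gaussian subspace iteration.

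## 1. Introduction

Tensor decompositions represent a multi-way array by a few small factors. The Kronecker tensor decomposition [2, 3] uses a sum of Kronecker products, and it has been applied to the compression and completion of images and videos. After its entries are rearranged, a sum of products of $N$ Kronecker factors becomes a sum of rank-one tensors of order $N$. Such a sum, with orthogonal terms, can be computed by a tree of SVDs known as TTr1SVD [4] or PARATREE [5].

Ahmadi-Asl et al. [1] accelerate this method with randomized SVDs of rank $R_n$ at level $n$, using oversampling $P\ge2$ and $q\ge0$ power iterations. Their main result [1, Theorem 4] is

$$
\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\sum_{n=1}^{N-1}\Big(\prod_{j<n}\frac{2\sigma_1^{(j)}}{\delta_j}\Big)^2\Big(1+\frac{R_n}{P-1}\tau_n^{4q}\Big)\sum_{k>R_n}\big(\sigma_k^{(n)}\big)^2. \tag{1}
$$

Here $\sigma_k^{(n)}$ are the singular values at level $n$, and $\delta_n$ and $\tau_n$ are their gap and their ratio at the truncation rank. The amplification factor at level $n$ is at least $4^{n-1}$, and it is infinite when a gap closes. Moreover, (1) does not compare the output with the best KTD of a given rank.

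Comparisons with the optimum are available for other formats. The TT-SVD [6] and the truncated HOSVD [7] have squared error within factors $N-1$ and $N$ of the optimum, and Fahrbach and Ghadiri [8] proved that the latter factor is tight. The randomized analyses in [9, 10] keep this dependence on $N$. Song, Woodruff and Zhong [11] obtain the factor $1+\varepsilon$ relative to CP rank $r$ with $O((r/\varepsilon)^{N-1})$ terms, for constant $N$. Mahankali, Woodruff and Zhang [12] obtain it for tensor trains with ranks $O(Nr/\varepsilon)$, up to logarithms. We know of no quasi-optimality bound for TTr1SVD that is independent of $N$, even with exact SVDs.

Our contributions are the following.

- For the unmodified algorithm, with any $P\ge2$ and $q\ge0$, we prove quasi-optimality with the constant $\max_n (R_n+1)/(R_n+1-r_n)$ (Theorem 3). A second bound, useful for small $N$, has attenuation factors $(r/R)^{n-1}$ in place of the amplification factors in (1).
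- We show that the constant is sharp and that $P\ge2$ is needed. The same statement is false for the TT-SVD with the same matrix routine (Section 6).
- We prove a lower bound for the mean of a Gaussian projector, valid for every spectrum (Theorem 1). From it we derive an inequality for subspace iteration that is uniform in $q$ (Theorem 2).
- We obtain the sharp constant for general subspace embeddings (Theorem 5). The analysis of non-Gaussian sketches was left open in [1].

Sections 2 and 3 contain the notation and the algorithm. Section 4 treats a single matrix, and Section 5 treats the tree. Section 6 gives extremal examples, and Section 7 concludes.

## 2. Preliminaries

Tensors are real and are written in calligraphic letters. The symbol $\circ$ is the outer product. For $\mathcal A\in\mathbb R^{I_n\times\cdots\times I_N}$, the matrix $A\in\mathbb R^{I_n\times I_{n+1}\cdots I_N}$ is its first unfolding. The tensor $u^T\mathcal A\in\mathbb R^{I_{n+1}\times\cdots\times I_N}$ is obtained by reshaping $u^TA$. We put $\Delta_k(A)=\sum_{j>k}\sigma_j(A)^2$, and $\preceq$ is the Loewner order. Scalar functions act on symmetric matrices through their eigenvalues.

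We compare the output with the following class.

**Definition 1.** Fix positive integers $r_1,\dots,r_{N-1}$ and let $\mathcal C_N=\mathbb R^{I_N}$. For $n<N$, let $\mathcal C_n$ consist of all $\mathcal L\in\mathbb R^{I_n\times\cdots\times I_N}$ such that $\operatorname{rank}L\le r_n$ and $u^T\mathcal L\in\mathcal C_{n+1}$ for every vector $u$. Set

$$\mathrm{OPT}(\mathcal X)=\inf_{\mathcal L\in\mathcal C_1}\|\mathcal X-\mathcal L\|_F^2 .$$

Contracting a mode with a vector increases neither the CP rank, nor the remaining TT ranks, nor the remaining multilinear ranks. Hence $\mathcal C_1$ contains every tensor

- of CP rank at most $\min_n r_n$,
- of TT rank at most $(r_1,\dots,r_{N-1})$, or
- of multilinear rank at most $(r_1,\dots,r_{N-1},I_N)$.

A bound in terms of OPT therefore holds relative to all three formats.

We use two classical facts. The first is Jensen's inequality in the form $\varphi(u^TGu)\le u^T\varphi(G)u$, for convex $\varphi$, symmetric $G$ and a unit vector $u$. The second is Birnbaum's inequality [17] for the Mills ratio $M(x)=\int_0^\infty e^{-xu-u^2/2}\,du$:

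$$M(x)^2+xM(x)\ge1,\qquad x>0. \tag{2}$$

## 3. Kronecker tensor decomposition

A KTD with $r$ terms and $N$ factors has the form $\sum_{i=1}^r\sigma_i\,\mathcal X_i^{(1)}\otimes\cdots\otimes\mathcal X_i^{(N)}$, with prescribed factor sizes. A fixed rearrangement of the entries maps each Kronecker product to the outer product of its vectorized factors [3]. This map preserves the Frobenius norm and turns KTD rank into CP rank. From now on, $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, $N\ge2$, is the rearranged tensor.

The algorithm of [1] with multirank $(R_1,\dots,R_{N-1})$ returns $\widetilde{\mathcal X}=\mathrm{Tree}(\mathcal X,1)$, defined as follows.

**Algorithm 1.** $\mathrm{Tree}(\mathcal A,n)$, for $\mathcal A\in\mathbb R^{I_n\times\cdots\times I_N}$.

1. If $n=N$, return $\mathcal A$.
2. Draw a fresh standard Gaussian matrix $\Omega$ with $R_n+P$ columns. Let $Z$ be the orthogonal projector onto the range of $(AA^T)^qA\Omega$.
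3. Compute a compact SVD $ZA=\sum_i\tilde\sigma_iu_iv_i^T$, with $\tilde\sigma_1\ge\tilde\sigma_2\ge\cdots>0$.
4. Return $\sum_{i\le R_n}u_i\circ\mathrm{Tree}(\mathcal A_i,n+1)$, where $\mathcal A_i=u_i^T\mathcal A$.

Sums run over the singular vectors that exist, ties are broken by any fixed rule, and arithmetic is exact. Since $u_i^TA=\tilde\sigma_iv_i^T$, the child $\mathcal A_i$ is the reshaped right singular vector, multiplied by its weight. The output has at most $R_1\cdots R_{N-1}$ mutually orthogonal rank-one terms.

Write $\mathrm{err}(\mathcal A)=\|\mathcal A-\mathrm{Tree}(\mathcal A,n)\|_F^2$.

**Lemma 1.** At every node with $n<N$,

$$\mathrm{err}(\mathcal A)=\|A\|_F^2-\sum_{i\le R_n}\tilde\sigma_i^2+\sum_{i\le R_n}\mathrm{err}(\mathcal A_i)\le\|A\|_F^2 .$$

*Proof.* Split the first mode along the orthonormal vectors $u_i$, $i\le R_n$, and their orthogonal complement. The Pythagorean theorem gives the identity. The inequality follows by induction, since $\|\mathcal A_i\|_F=\tilde\sigma_i$. ∎

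## 4. Randomized low-rank matrix approximation

The usual analysis of the randomized SVD [13, 14] bounds the total error at a node. For the tree we also need to know that, on average, this error is not concentrated in a few directions. We begin with the mean of the projector.

**Theorem 1.** Let $m>s\ge3$, let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$ be positive definite, and let $\Omega\in\mathbb R^{m\times s}$ be standard Gaussian. Let $Z$ project onto the range of $\Gamma^{1/2}\Omega$, and put

$$z=\frac{\mathbb E\operatorname{tr}(\Gamma(I-Z))}{s-1}.$$

Then $\mathbb E Z_{jj}\ge\gamma_j/(\gamma_j+z)$ for every $j$.

Dereziński and Rebrova [15, Theorem 3.8] approximate $\mathbb EZ$ by a similar expression, up to factors $1\pm\varepsilon$, when the stable rank exceeds a constant multiple of $s$. Like them, we use a rank-one update of the projector. We need a bound with no loss and no condition on the spectrum, because power iterations can drive the stable rank close to one.

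*Proof.* Fix $j$ and write $\gamma=\gamma_j$.

**Step 1: Reduction to one column.** Multiply $\Omega$ on the right by an orthogonal matrix that depends only on its $j$th row. This does not change $Z$. We may therefore assume that the $j$th row is $(0,\dots,0,\chi)$, where $\chi^2$ is chi-squared with $s$ degrees of freedom. The other rows remain standard Gaussian and independent of $\chi$.

Condition on the first $s-1$ columns, and write $\mathbb E_0$ for the conditional expectation. Let $Z_0$ project onto the span of the first $s-1$ columns of $\Gamma^{1/2}\Omega$. Then $Z_0e_j=0$. The matrix $(I-Z_0)\Gamma(I-Z_0)$ has the eigenpair $(\gamma,e_j)$ and $k=m-s$ further positive eigenvalues $\nu_i$, with orthonormal eigenvectors $f_i\perp e_j$. Applying $I-Z_0$ to the last column of $\Gamma^{1/2}\Omega$ gives

$$y=\sqrt\gamma\,\chi\,e_j+\sum_{i=1}^k\sqrt{\nu_i}\,\xi_if_i ,$$

where the $\xi_i$ are independent standard normals, independent of $\chi$. With $Y=\|y\|_2^2$ we have $Z=Z_0+yy^T/Y$. Define

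$$p=\mathbb E_0\frac{\gamma\chi^2}{Y},\qquad w_i=\mathbb E_0\frac{\nu_i\xi_i^2}{Y},\qquad a=\mathbb E_0\frac1Y .$$

The number $a$ is finite because $s\ge3$. Also $p=\mathbb E_0Z_{jj}$, $\ p+\sum_iw_i=1$, and

$$t:=\mathbb E_0\operatorname{tr}(\Gamma(I-Z))=\gamma(1-p)+\sum_i\nu_i(1-w_i). \tag{3}$$

**Step 2: A bound on $w_i$.** For a standard normal $\xi$ and a fixed $x>0$,

$$\mathbb E\frac{x}{x^2+\xi^2}=\int_0^\infty e^{-xu}\,\mathbb E\cos(u\xi)\,du=M(x).$$

Write $Y=\nu_i(x^2+\xi_i^2)$, where $x>0$ is random and independent of $\xi_i$. Then $1-w_i=\mathbb E_0[xM(x)]$ and $\nu_ia=\mathbb E_0[M(x)/x]$. The Cauchy–Schwarz inequality and (2) give

$$(1-w_i)(1+\nu_ia)\ge\Big(\mathbb E_0\sqrt{xM(x)+M(x)^2}\Big)^2\ge1 .$$

Equivalently,

$$w_i\le a\,\nu_i(1-w_i). \tag{4}$$

**Step 3: A bound on $a$.** The variable $S=\chi^2+\sum_i\xi_i^2$ is chi-squared with $s+k$ degrees of freedom, and it is independent of $S/Y$. Hence $a=\mathbb E_0[S/Y]/(s+k-2)$. By (4),

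$$(s+k-2)\,a=\frac p\gamma+\sum_i\frac{w_i}{\nu_i}\le\frac p\gamma+a\,(k-1+p).$$

Thus $\gamma(s-1-p)\,a\le p$.

**Step 4: Conclusion.** Summing (4) and using (3) gives $1-p\le a\,(t-\gamma(1-p))$. Multiply by $\gamma(s-1-p)$ and apply Step 3:

$$\gamma(s-1-p)(1-p)\le p\,\big(t-\gamma(1-p)\big).$$

This rearranges to $p\ge\gamma/(\gamma+t/(s-1))$. The right side is convex in $t$, so Jensen's inequality over the first $s-1$ columns finishes the proof. ∎

With power iterations, the residual $A^T(I-Z)A$ can be concentrated in one direction. We compensate by shrinking the computed singular values. Shrinking singular values, so that the norm of the covariance error is controlled by its trace, is the idea behind Frequent Directions [16]. Here it is used only in the analysis.

**Definition 2.** A random orthogonal projector $Z$ is *$\kappa$-balanced* for $A$ if there is a nonrandom, nondecreasing function $\varphi$ on $[0,\infty)$, with $0\le\varphi(x)\le x$, such that

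$$D=A^TA-\varphi(A^TZA)\qquad\text{satisfies}\qquad\mathbb ED\preceq\frac{\operatorname{tr}\mathbb ED}{\kappa}\,I .$$

The function $\varphi$ may depend on $A$. Note that $D\succeq0$. If $ZA=A$, then $\varphi(x)=x$ gives $D=0$, so $Z$ is $\kappa$-balanced for every $\kappa$.

**Theorem 2.** Let $A$ be any real matrix, let $q\ge0$, and let $\Omega$ be standard Gaussian with $s\ge3$ columns. The projector $Z$ onto the range of $(AA^T)^qA\Omega$ is $(s-1)$-balanced for $A$.

*Proof.* If $m=\operatorname{rank}A\le s$, then $ZA=A$ almost surely. Assume $m>s$.

**Step 1: Diagonal form.** By the compact SVD and rotational invariance, we may take $A=\Lambda^{1/2}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)\succ0$. The null space of $A$ plays no role, because $\varphi(0)=0$. Put $G=\Lambda^{1/2}Z\Lambda^{1/2}$. Changing the sign of a row of $\Omega$ conjugates $G$ by a diagonal sign matrix, so $\mathbb ED$ is diagonal for every $\varphi$.

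Apply Theorem 1 with $\gamma_j=\lambda_j^{2q+1}$. Let $p_j=\mathbb EZ_{jj}$ and $y_j=\gamma_j(1-p_j)/z$, where $z>0$ because $m>s$. Then

$$0\le y_j\le p_j\le1,\qquad\sum_jy_j=s-1,\qquad\lambda_j(1-p_j)=y_j\,z\lambda_j^{-2q}. \tag{5}$$

If $q=0$, take $\varphi(x)=x$. Then $\mathbb ED_{jj}=y_jz\le z$ and $\operatorname{tr}\mathbb ED=(s-1)z$, as required. Now let $q\ge1$.

**Step 2: Choice of $\varphi$.** The function $x+zx^{-2q}$ attains its minimum $d$ on $(0,\infty)$ at $x_*=(2qz)^{1/(2q+1)}$. Define

$$g(x)=\begin{cases}d-x,&0\le x\le x_*,\\ zx^{-2q},&x\ge x_*,\end{cases}\qquad\varphi(x)=x-d+g(x).$$

The two pieces of $g$ have the same value and slope at $x_*$. Thus $g$ is convex and decreasing, with $0<g\le d$ and $g(x)\le zx^{-2q}$. The function $\varphi$ is convex, vanishes on $[0,x_*]$, is nondecreasing, and satisfies $0\le\varphi(x)\le x$.

**Step 3: The diagonal entries.** If $\lambda_j\le x_*$, then $D_{jj}\le\lambda_j\le d$. Suppose $\lambda_j>x_*$. Since $G_{jj}=\lambda_jZ_{jj}\le\lambda_j$ and $g$ is decreasing, Jensen's inequality gives

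$$\varphi(G)_{jj}\ge\varphi(G_{jj})\ge\lambda_jZ_{jj}-d+g(\lambda_j).$$

By (5),

$$\mathbb ED_{jj}\le d+\lambda_j(1-p_j)-g(\lambda_j)=d-(1-y_j)\,g(\lambda_j)\le d.$$

Hence $\mathbb ED\preceq dI$.

**Step 4: The trace.** Let $u_1,\dots,u_s$ be an orthonormal eigenbasis of $Z\Lambda Z$ on the range of $Z$. The nonzero eigenvalues of $G$ are the numbers $u_i^T\Lambda u_i$. Jensen's inequality gives

$$\operatorname{tr}\varphi(G)=\sum_i\varphi(u_i^T\Lambda u_i)\le\sum_iu_i^T\varphi(\Lambda)u_i=\sum_jZ_{jj}\,\varphi(\lambda_j).$$

Taking expectations and using (5),

$$\operatorname{tr}\mathbb ED\ge\sum_j\Big[\lambda_j(1-p_j)+p_j\big(d-g(\lambda_j)\big)\Big]\ge\sum_j\Big[y_jg(\lambda_j)+y_j\big(d-g(\lambda_j)\big)\Big]=(s-1)\,d .$$

Together with Step 3, this proves the theorem. ∎

## 5. Error analysis of the randomized KTD

### 5.1 The main bound

We do not track individual singular vectors. Instead we carry a comparison tensor down the tree, in the spirit of the iterative argument in [11]. A child has two error bounds: the inductive one, and its own squared norm. The next lemma shows that the smaller of the two leaves enough room to pay for the discarded children.

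**Lemma 2.** Let $1\le r\le R$ be integers. Let $a_1\ge\cdots\ge a_m\ge0$, let $t_i\in[0,1]$ with $\sum_it_i\le r$, and let $b_i\ge a_i(1-t_i)$. Suppose that

$$K'\ge K\ge0\qquad\text{and}\qquad K'\ge\min\Big\{1+\frac rRK,\ \frac{R+1}{R+1-r}\Big\}.$$

Then

$$\sum_{i\le R}\min\{a_i,Kb_i\}+\sum_{i>R}a_i\le K'\sum_ib_i .$$

*Proof.* The claim is clear if $m\le R$. Otherwise put

$$\mu=a_{R+1},\qquad y_i=\min\{1,K(1-t_i)\},\qquad\beta_i=1-K'(1-t_i).$$

For $i\le R$, the function $b\mapsto\min\{a_i,Kb\}-K'b$ is nonincreasing, and $y_i-K'(1-t_i)\le0$. Hence

$$\min\{a_i,Kb_i\}-K'b_i\le a_i\big(y_i-K'(1-t_i)\big)\le\mu\big(y_i-K'(1-t_i)\big).$$

For $i>R$, we have $a_i-K'b_i\le a_i\beta_i\le\mu\max\{\beta_i,0\}$. It therefore suffices to prove

$$S:=\sum_{i\le R}\big(y_i-K'(1-t_i)\big)+\sum_{i>R}\max\{\beta_i,0\}\le0 .$$

In both cases below, $K'\ge1$.

**Case 1: $K'\ge1+rK/R$.** We have $\max\{\beta_i,0\}\le t_i$ and $(K'-1)(1-t_i)\ge(r/R)\,y_i$. Using $\sum_{i>R}t_i\le r-\sum_{i\le R}t_i$ and $y_i\le 1$, we obtain

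$$S\le r+\sum_{i\le R}\big(y_i-1-(K'-1)(1-t_i)\big)\le r+\sum_{i\le R}\Big(\big(1-\tfrac rR\big)y_i-1\Big)\le0 .$$

**Case 2: $K'\ge(R+1)/(R+1-r)$.** If $\beta_i\le0$ for all $i>R$, then $S\le0$. Otherwise the set $J=\{1,\dots,R\}\cup\{i>R:\beta_i>0\}$ has at least $R+1$ elements. Since $y_i\le1$,

$$S\le\sum_{i\in J}\beta_i\le(R+1)(1-K')+K'r\le0 .\qquad∎$$

**Lemma 3.** Consider a node $\mathcal A$ at level $n<N$, and write $R=R_n$ and $r=r_n\le R$. Suppose that $Z$ is $\kappa$-balanced for $A$, with $\kappa>r$. Suppose also that every child satisfies

$$\mathbb E[\mathrm{err}(\mathcal A_i)\mid Z]\le K\operatorname{dist}^2(\mathcal A_i,\mathcal C_{n+1}).$$

If $K'$ satisfies the conditions of Lemma 2 and $K'\ge\kappa/(\kappa-r)$, then

$$\mathbb E\,\mathrm{err}(\mathcal A)\le K'\operatorname{dist}^2(\mathcal A,\mathcal C_n).$$

*Proof.* Fix $\mathcal L\in\mathcal C_n$. Let $\Pi$ project onto the row space of $L$, so that $\operatorname{rank}\Pi\le r$ and $L(I-\Pi)=0$. Take $\varphi$ and $D$ from Definition 2. For every singular triplet of $ZA$, including the discarded ones, set

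$$a_i=\varphi(\tilde\sigma_i^2),\qquad w_i=a_i/\tilde\sigma_i^2\in[0,1],\qquad b_i=w_i\|u_i^T(A-L)\|_2^2,\qquad t_i=\|\Pi v_i\|_2^2 .$$

With $W=I-\sum_iw_iu_iu_i^T\succeq0$, we have $D=A^TWA$ and $\operatorname{tr}D=\|A\|_F^2-\sum_ia_i$.

**Step 1: The children.** Let $i\le R$. Since $u_i^T\mathcal L\in\mathcal C_{n+1}$, Lemma 1 and the hypothesis bound the conditional error of child $i$ by both $\tilde\sigma_i^2$ and $K\|u_i^T(A-L)\|_2^2$. Average the first bound and the minimum of the two, with weights $1-w_i$ and $w_i$:

$$\mathbb E[\mathrm{err}(\mathcal A_i)\mid Z]\le\tilde\sigma_i^2-a_i+\min\{a_i,Kb_i\}.$$

Substituting into Lemma 1 gives

$$\mathbb E[\mathrm{err}(\mathcal A)\mid Z]\le\operatorname{tr}D+\sum_{i>R}a_i+\sum_{i\le R}\min\{a_i,Kb_i\}.$$

**Step 2: The truncation.** The $a_i$ are nonincreasing, and $\sum_it_i\le r$ because the $v_i$ are orthonormal. Moreover,

$$b_i\ge w_i\|u_i^TA(I-\Pi)\|_2^2=a_i(1-t_i).$$

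Lemma 2 now gives $\mathbb E[\mathrm{err}(\mathcal A)\mid Z]\le\operatorname{tr}D+K'\sum_ib_i$.

**Step 3: The sketch.** Multiplying on the right by $I-\Pi$ does not increase the Frobenius norm, so

$$\sum_ib_i=\|A-L\|_F^2-\|W^{1/2}(A-L)\|_F^2\le\|A-L\|_F^2-\operatorname{tr}\big(D(I-\Pi)\big).$$

The projector $\Pi$ does not depend on $Z$, so Definition 2 gives $\mathbb E\operatorname{tr}(D\Pi)\le(r/\kappa)\operatorname{tr}\mathbb ED$. Consequently,

$$\mathbb E\,\mathrm{err}(\mathcal A)\le K'\|A-L\|_F^2+\Big(1-K'\big(1-\tfrac r\kappa\big)\Big)\operatorname{tr}\mathbb ED\le K'\|A-L\|_F^2 .$$

Taking the infimum over $\mathcal L$ completes the proof. ∎

**Theorem 3 (main theorem).** Let $\mathcal X$ be any tensor of order $N\ge2$. Let $P\ge2$, $q\ge0$ and $1\le r_n\le R_n$ for all $n$. The output of Algorithm 1 satisfies

$$\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\Big(\max_{n}\frac{R_n+1}{R_n+1-r_n}\Big)\,\mathrm{OPT}(\mathcal X). \tag{6}$$

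If $R_n=R$ and $r_n=r$ for all $n$, then also

$$\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\Big[\sum_{n=1}^{N-1}\Big(\frac rR\Big)^{n-1}+\Big(\frac rR\Big)^{N-2}\frac{r}{R+P-1-r}\Big]\,\mathrm{OPT}(\mathcal X). \tag{7}$$

*Proof.* At level $N$ the error is zero. By Theorem 2, the projector at a node of level $n<N$ is $\kappa_n$-balanced, with $\kappa_n=R_n+P-1\ge R_n+1$. We apply Lemma 3 for $n=N-1,\dots,1$.

For (6), take both $K$ and $K'$ equal to the stated constant at every level. This is allowed because $\kappa_n/(\kappa_n-r_n)\le(R_n+1)/(R_n+1-r_n)$.

For (7), put $\rho=r/R$ and $c=(R+P-1)/(R+P-1-r)$. Define

$$K_N=0,\qquad K_{N-1}=c,\qquad K_n=1+\rho K_{n+1}\quad(n\le N-2).$$

Since $c\le(R+1)/(R+1-r)$, we have $c(1-\rho)\le1$, that is, $1+\rho c\ge c$. By monotonicity, $K_1\ge K_2\ge\cdots\ge K_{N-1}=c\ge1$. Lemma 3 therefore applies at level $n$ with $K=K_{n+1}$ and $K'=K_n$. Finally, $K_1=\sum_{j=0}^{N-2}\rho^j+\rho^{N-2}(c-1)$, which is the constant in (7). ∎

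**Corollary 1.** Let $\mathrm{OPT}_r$ be the infimum of the squared error over all KTDs with $r$ terms. For all $N\ge2$, $P\ge2$ and $q\ge0$, the following hold.

1. If $R_n=r$ for all $n$, then $\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\min\{r+1,\ N-1+r/(P-1)\}\,\mathrm{OPT}_r$.
2. If $\varepsilon>0$ and $R_n=r-1+\lceil r/\varepsilon\rceil$ for all $n$, then $\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_r$.

*Proof.* Take $r_n=r$ in Theorem 3 and use $\mathrm{OPT}\le\mathrm{OPT}_r$. ∎

### 5.2 Comparison with the earlier bound and with the deterministic KTD

In [1], the matrices below the root are reshaped unit vectors. With that normalization, the terms $n\ge2$ of (1) do not change when $\mathcal X$ is rescaled, although the error does. A bound of that form must include the weights and sum over the nodes. Once this is done, every amplification factor can be replaced by one.

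**Theorem 4.** For a node matrix $A$ at level $n$, let $\tau(A)=\sigma_{R_n+1}(A)/\sigma_{R_n}(A)$, with $0/0=0$. Then

$$\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\mathbb E\sum_{n=1}^{N-1}\ \sum_{A\text{ at level }n}\Big(1+\frac{R_n}{P-1}\tau(A)^{4q}\Big)\Delta_{R_n}(A).$$

*Proof.* By Lemma 1, the total error is the sum over the nodes of $\|A\|_F^2-\sum_{i\le R_n}\tilde\sigma_i^2$. This quantity is the squared error of the best approximation of $A$ that has rank at most $R_n$ and columns in the range of $Z$. It vanishes almost surely if $\operatorname{rank}A\le R_n$.

Otherwise we use the standard comparison matrix [13, 18]. Split the SVD as $A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$ after $R_n$ terms, and put $\Omega_i=V_i^T\Omega$. The matrix $(AA^T)^qA\Omega\,\Omega_1^\dagger\Sigma_1^{-2q}V_1^T$ is admissible, and its squared error is

$$\Delta_{R_n}(A)+\|\Sigma_2^{2q+1}\Omega_2\Omega_1^\dagger\Sigma_1^{-2q}\|_F^2 .$$

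The matrices $\Omega_1$ and $\Omega_2$ are independent standard Gaussians, and $\mathbb E\|\Omega_1^\dagger\|_F^2=R_n/(P-1)$ by [13, Proposition 10.2]. Given $A$, the last term therefore has mean at most $\tau(A)^{4q}\Delta_{R_n}(A)R_n/(P-1)$. Sum over the nodes. ∎

Theorem 4 still depends on the random node matrices, whereas Theorem 3 depends only on the input.

The deterministic TTr1SVD corresponds to $Z=I$, which is balanced for every $\kappa$. It therefore satisfies (6), and (7) without the last term in the bracket. Example 1 shows that (6) is sharp for it as well. Thus two extra sketch columns and no power iterations already give the same worst-case ratio, over all orders, as exact SVDs.

### 5.3 Non-Gaussian sketches

A Rademacher sketch can annihilate a rank-one matrix with positive probability. For discrete sketches we therefore seek a bound that holds with high probability.

Call $\Omega$ a *$(k,\eta)$-embedding* if, for every fixed $V$ with at most $k$ orthonormal columns, all eigenvalues of $V^T\Omega\Omega^TV$ lie in $[1/2,3/2]$ with probability at least $1-\eta$. Scaled Rademacher matrices with $O(k+\log(1/\eta))$ columns have this property [19, Theorem 4.6.1]. So do sparse sign matrices with $O(k\log(k/\eta))$ columns and $O(\log(k/\eta))$ nonzero entries per row [20].

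**Theorem 5.** Let $q\ge0$ and $1\le r_n\le R_n$. At every node of level $n$, replace the Gaussian matrix by an independent $(5(R_n+1),\eta)$-embedding. Then, with probability at least $1-\eta\sum_{n<N}I_nR_1\cdots R_{n-1}$,

$$\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\Big(\max_n\frac{R_n+1}{R_n+1-r_n}\Big)\,\mathrm{OPT}(\mathcal X).$$

*Proof.* At a node of level $n$, put $\kappa=R_n+1$, $k=5\kappa$ and $\lambda_j=\sigma_j(A)^2$.

**Step 1: The good event.** Split the right singular vectors of $A$ with positive singular values into consecutive blocks $V_0,V_1,\dots$ of $k$ columns. The last block may be shorter. There are at most $I_n$ blocks, and they are fixed once the ancestors' sketches are fixed. By a union bound, with the stated probability the embedding condition holds for all blocks at all nodes. Fix such an outcome.

**Step 2: The spectral residual.** We claim that $\|(I-Z)A\|_2^2\le\Delta_\kappa(A)/\kappa$. If $\operatorname{rank}A\le k$, then $ZA=A$ and the claim is clear.

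Otherwise let $B=(AA^T)^qA$, and let $\Sigma_2$ and $V_\perp=[V_1,V_2,\dots]$ hold its singular values and right singular vectors beyond the first $k$. Theorems 9.2 and 9.1 of [13] state that

$$\|(I-Z)A\|_2^{2(2q+1)}\le\|(I-Z)B\|_2^2\le\|\Sigma_2\|_2^2+\|\Sigma_2V_\perp^T\Omega\,(V_0^T\Omega)^\dagger\|_2^2 .$$

Here $\|(V_0^T\Omega)^\dagger\|_2^2\le2$ and $\|\Sigma_2V_\perp^T\Omega\|_2^2\le\frac32\sum_{l\ge1}\lambda_{lk+1}^{2q+1}$. The right side is therefore at most $4\big(\sum_{l\ge1}\lambda_{lk+1}\big)^{2q+1}$.

Each $\lambda_{lk+1}$ is at most the average of the $4\kappa$ preceding values. These groups are disjoint and have indices above $\kappa$. Hence $\sum_{l\ge1}\lambda_{lk+1}\le\Delta_\kappa(A)/(4\kappa)$, and the claim follows.

**Step 3: Balance.** Take $\varphi(x)=\max\{x-\lambda_\kappa,0\}$ and $G=A^TZA$. Then

$$D=A^T(I-Z)A+\big(G-\varphi(G)\big)\preceq\big(\Delta_\kappa(A)/\kappa+\lambda_\kappa\big)I .$$

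Since $G\preceq A^TA$, the ordered eigenvalues of $G$ are at most the $\lambda_j$. Thus

$$\operatorname{tr}D\ge\sum_j\min\{\lambda_j,\lambda_\kappa\}=\kappa\lambda_\kappa+\Delta_\kappa(A).$$

So every realized projector, regarded as nonrandom, is $(R_n+1)$-balanced. Apply Lemma 3 to the realized tree, as in the proof of (6). ∎

### 5.4 Computational cost

Let $I_n=I$ and $R_n=R$, with $\max\{2R,R+P\}\le I$. With Gaussian sketches, level $n$ has at most $R^{n-1}$ nodes, each costing $O((q+1)(R+P)I^{N-n+1})$ operations. The total is $O((q+1)(R+P)I^N)$.

By Corollary 1, the ratio $1+\varepsilon$ is reached with at most $(r-1+\lceil r/\varepsilon\rceil)^{N-1}$ orthogonal terms. This count contains no hidden dependence on $N$, in contrast with [11]. The algorithms of [11, 12] remain faster on sparse inputs, and a tensor train is more compact than a tree with the same ranks.

## 6. Examples

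In this section the ranks are uniform: $R_n=R$ and $r_n=r$.

**Example 1 (sharpness for every $P$ and $q$).** Let $H$ be an abelian group of order $h=R+1$. Choose distinct positive numbers $c_i$, $i\in H$, with $\sum_ic_i^2=1$, and put $\delta=\min_ic_i^2$. Define the unit-norm tensor

$$\mathcal X(i_1,\dots,i_N)=c_{i_1}\cdots c_{i_{N-1}}\,\mathbf 1[\,i_1+\cdots+i_{N-1}=i_N\,].$$

Fix $i_1,\dots,i_{n-1}$ and unfold the resulting slice. Its $h$ rows have disjoint supports and distinct norms $c_{i_1}\cdots c_{i_n}$. Since $h\le R+P$, the randomized SVD is exact almost surely. Its left singular vectors are the coordinate vectors, up to sign. By induction, every node is such a slice and discards the fraction $\delta$ of its squared norm. Hence

$$\|\mathcal X-\widetilde{\mathcal X}\|_F^2=1-(1-\delta)^{N-1}.$$

Expanding the indicator in the characters $\psi$ of $H$ gives

$$\mathcal X=\sum_\psi\frac1h\,(c\psi)\circ\cdots\circ(c\psi)\circ\overline\psi ,$$

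where $c\psi$ is the entrywise product. The $h$ terms are orthogonal, and each has squared norm $1/h$.

If $H$ is cyclic, then for every $r\le R$ there is a set of $r$ characters closed under conjugation. The corresponding partial sum $\mathcal L$ is real, and all its unfoldings have rank at most $r$. Thus $\mathcal L\in\mathcal C_1$ and $\mathrm{OPT}\le1-r/h$. The error ratio is at least

$$\big(1-(1-\delta)^{N-1}\big)\frac{R+1}{R+1-r},$$

which tends to the constant in (6) as $N\to\infty$. So (6) is sharp for all $r\le R$, $P\ge2$ and $q\ge0$.

If $R+1$ is a power of two, take $H=\mathbb Z_2\times\cdots\times\mathbb Z_2$. All characters are then real, and $\mathcal L$ has KTD rank at most $r$. In this case the constant is sharp even relative to $\mathrm{OPT}_r$.

The construction also shows that one cannot simply keep a few of the largest terms. Take $H=\mathbb Z_2$ and run the algorithm with $R=2$. The input has KTD rank at most two, but every output term has squared norm at most $(1-\delta)^{N-1}$. Any $t$ of these terms leave an error of at least $1-t(1-\delta)^{N-1}$.

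**Example 2 (two extra columns are needed).** Let $N=2$ and $q=0$. For a full-rank sketch with $s$ columns and $r+1<s\le m$, Epperly and Webber [14, Theorem 3.3] prove that

$$\sup_{\operatorname{rank}A=m}\frac{\mathbb E\|A-ZA\|_F^2}{\Delta_r(A)}\ge\frac{m-s}{m-r}\cdot\frac{s-1}{s-1-r}.$$

Truncation can only increase the error. Put $s=R+P$ and let $m\to\infty$. For $P=2$, this shows that the constant in (6) is sharp relative to $\mathrm{OPT}_r$ for all $r\le R$. For $P=1$ and $r<R$, the limit $R/(R-r)$ exceeds that constant, so (6) fails.

**Example 3 (the tree is essential).** Let $R\ge2$, and let $e_0,e_1,f_1,\dots,f_{R-1}$ be orthonormal. Let $\mathcal W_N$ be the sum of the $N$ outer products that have $e_1$ in one position and $e_0$ in all others. This tensor has TT ranks two. Put

$$\mathcal X=\mathcal W_N+\sqrt2\sum_{j=1}^{R-1}f_j^{\circ N}.$$

Run the TT-SVD with rank $R$, using steps 2 and 3 of Algorithm 1 for each SVD. By induction, the approximation before step $n\le N-2$ is

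$$e_0^{\circ(n-1)}\circ\mathcal W_{N-n+1}+\sqrt2\sum_jf_j^{\circ N}.$$

The matrix factored at that step has rank $R+1$, so its randomized SVD is exact. Its squared singular values are $N-n$, then $2$ repeated $R-1$ times, then $1$. The last of these is discarded.

The total squared error is therefore at least $N-2$, whereas $\|\mathcal X-\mathcal W_N\|_F^2=2(R-1)$. For every fixed $R$, $P$ and $q$, the ratio to the best TT rank-two approximation is unbounded in $N$. On the same input, with $r=2$, Algorithm 1 has ratio at most $(R+1)/(R-1)$.

## 7. Conclusion and future work

The randomized KTD needs no spectral gap, and its error ratio stays bounded however deep the tree is. Relative to the class $\mathcal C_1$, its worst-case ratio over all orders is exactly $(R+1)/(R+1-r)$. This value is the same for every $P\ge2$ and $q\ge0$, and it equals that of the deterministic method.

Three questions remain. We have not determined the exact ratio at a fixed order $N\ge3$, for which (6) and (7) give upper bounds. Relative to KTD rank alone, we have shown sharpness only when $R+1$ is a power of two or $(P,q)=(2,0)$. Finally, the number of output terms is exponential in $N$, and Example 1 shows that reducing it requires more than discarding small terms.
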